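\documentclass[10pt]{scrartcl}
\usepackage{amsmath, amssymb, amsthm, fullpage}
\usepackage[neverdecrease]{paralist}
\usepackage[round]{natbib}

\newcommand*{\ppara}[1]{\noindent\textbf{\textsf{#1}}\,\,}
\newcommand*{\dhh}{d_{\textup{H}}}
\newcommand*{\rd}{\mathrm{d}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\UU}{\mathcal{U}}
\newcommand*{\Class}{\mathcal{A}}
\newcommand*{\Err}{\mathcal{E}}
\newcommand*{\EE}{\mathbb{E}}
\newcommand*{\En}{\mathbb{E}_{\nu_N}}
\newcommand*{\Em}{\mathbb{E}_{\mu}}
\newcommand*{\muS}{\mu_N^{\textup{S}}}
\newcommand*{\muM}{\mu_N^{\textup{M}}}
\newcommand*{\muA}{\mu_N^{\textup{A}}}
\newcommand*{\ZS}{Z_N^{\textup{S}}}
\newcommand*{\one}{\mathbf{1}}
\newcommand*{\norm}[1]{\Vert #1 \Vert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
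\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal Hellinger bounds for Bayesian inverse problems with random log-likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\ppara{Abstract:}
We determine how large the Hellinger error of a Bayesian posterior can be when the log-likelihood is replaced by a random surrogate.
Given any non-atomic prior, any log-likelihood, and any pointwise bounds on the bias, the $p$th moment and an exponential moment of the surrogate error, the worst-case errors of the sample and marginal posteriors are given by explicit integrals, up to factors that depend only on $p$.
The upper bounds hold for all priors.
They recover the theorems of Lie, Sullivan and Teckentrup without the hypotheses on normalisation constants, and show when averaging over the surrogate doubles the order of convergence.
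For misfits built from $N$ Gaussian projections, a case left open by those authors, we obtain the sharp rates $\Lambda/\sqrt{N}$ and $\Lambda^2/N$ for the two posteriors, where $\Lambda$ is logarithmic in the evidence.
A second application concerns randomised solvers for ordinary differential equations.

\smallskip
\ppara{Keywords:} Bayesian inverse problem, random likelihood, Hellinger distance, worst-case error, randomised misfit, probabilistic numerics.

\smallskip
\ppara{2020 Mathematics Subject Classification:} 62F15, 60E15, 65C05, 65J22, 68W20.
\end{abstract}

\section{Introduction}

The posterior distribution of a Bayesian inverse problem (BIP) is rarely computed with the exact likelihood.
Stability theorems, which convert an error in the likelihood into an error in the posterior, are therefore a basic part of the subject \citep{Stuart:2010}.
They are usually stated in the Hellinger metric, because it controls the expectations of all square-integrable quantities of interest.

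This paper concerns approximate likelihoods that are random.
Examples include Gaussian process emulators \citep{ST:2018}, random projections of a large data set \citep{Le:2017}, and randomised solvers for differential equations \citep{Conrad:2017}.
Such a surrogate leads to a random \emph{sample} posterior and to two deterministic measures: the \emph{marginal} posterior, in which one averages before normalising, and the \emph{averaged} posterior, in which one averages afterwards.

The general error bounds in this setting are due to \citet[Theorems 3.1 and 3.2]{LST:2018}.
Under exponential integrability hypotheses, and hypotheses on the random normalisation constant, they bound the Hellinger errors of the marginal and sample posteriors linearly in a mixed norm of the error in the log-likelihood.
\citet{Helin:2023} showed that, for the marginal posterior, this norm may be weighted by the posterior instead of the prior.
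For deterministic perturbations, \citet{Sprungk:2020} proved local Lipschitz bounds with explicit constants, and \citet{CL:2025} added lower bounds.
All these estimates are of first order, and do not distinguish a systematic error from a centred fluctuation of the same size.
A distinction is known in total variation: for non-negative Monte Carlo losses, \citet[Lemma 1]{Frazier:2024} bound the error of the marginal posterior by bias plus variance, and \citet{Lu:2026} identify the leading variance term under further assumptions.
However, a square root is lost in passing from a total variation bound to a Hellinger bound.

In this paper we find the optimal form of the theorems of \citet{LST:2018}.
For each individual BIP with a non-atomic prior, and for arbitrary pointwise moment bounds on the surrogate, we compute the worst-case Hellinger errors up to constants that do not depend on the problem.
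The hypotheses on the normalisation constant turn out to be unnecessary.
For bounded likelihoods and unbiased surrogates, the marginal and averaged posteriors converge at second order when the error has four moments; with fewer moments we find the exact orders, which can differ for the two measures.
Section~\ref{sec:setup} fixes notation and Section~\ref{sec:general} contains the main results.
Section~\ref{sec:misfit} treats randomised misfits and answers the question on Gaussian projections in \citet[Remark 4.2]{LST:2018}.
Section~\ref{sec:ode} treats randomised time integration.
All proofs are collected in the appendix that follows the references.

\section{Setup and notation}
\label{sec:setup}

\subsection{Probability measures and the Hellinger metric}

Let $\UU$ be a measurable space.
If the probability measures $\mu$ and $\mu'$ on $\UU$ have densities $f$ and $f'$ with respect to a measure $\lambda$, then their Hellinger distance is given by
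\[
	\dhh(\mu,\mu')^2 = \frac12\int_\UU \bigl(\sqrt{f}-\sqrt{f'}\bigr)^2\,\rd\lambda = 1-\int_\UU\sqrt{ff'}\,\rd\lambda \le 1 .
\]
Expectation and variance under $\mu$ are written $\Em$ and $\mathbb{V}_\mu$.
We write $x\wedge y$ and $x\vee y$ for minimum and maximum, $\log_+ x = 0\vee\log x$, and $q'$ for the H\"older conjugate of $q$, with $1/\infty=0$.
The function
\[
	h(x) := x\wedge x^2, \qquad x\ge 0,
\]
appears throughout.
Unless stated otherwise, $c$ and $C$ are positive universal constants, and $c_p$ and $C_p$ are positive constants that depend only on $p$.
Their values may change between occurrences.

\subsection{Bayesian inverse problems}

The data are fixed.
A BIP is then specified by a prior $\mu_0$ on $\UU$ and a measurable negative log-likelihood, or potential, $\Phi\colon\UU\to\R$, whose evidence $Z:=\EE_{\mu_0}[e^{-\Phi}]$ is finite.
The posterior $\mu$ is defined by
\[
	\frac{\rd\mu}{\rd\mu_0}(u)=\frac{e^{-\Phi(u)}}{Z}.
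\]
The measures $\mu$ and $\mu_0$ have the same null sets, so one is non-atomic if and only if the other is.
For an observation $y=G(u)+\eta\in\R^J$ with $\eta\sim\mathcal{N}(0,\Gamma)$ and $\Gamma$ positive definite, the potential is the quadratic misfit
\begin{equation}
	\label{eq:quad}
	\Phi(u)=\tfrac12\norm{r(u)}^2,\qquad r(u):=\Gamma^{-1/2}(G(u)-y).
\end{equation}

\section{Optimal error bounds for random likelihoods}
\label{sec:general}

A \emph{random potential} is a jointly measurable function $\Phi_N\colon\Omega\times\UU\to\R$, where $(\Omega,\mathcal{F},\nu_N)$ is a probability space, such that $\ZS:=\EE_{\mu_0}[e^{-\Phi_N}]$ has finite mean.
The value of this mean plays no role below.
The sample, marginal and averaged posteriors are defined by
\[
	\frac{\rd\muS}{\rd\mu_0}=\frac{e^{-\Phi_N}}{\ZS},\qquad
	\frac{\rd\muM}{\rd\mu_0}=\frac{\En[e^{-\Phi_N}]}{\En[\ZS]},\qquad
	\frac{\rd\muA}{\rd\mu_0}=\En\biggl[\frac{e^{-\Phi_N}}{\ZS}\biggr].
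\]
The second is the target of pseudo-marginal methods \citep{AR:2009}.
The third is studied by \citet{Garegnani:2021} and, under the name `expected posterior', by \citet{Roberts:2026}.
We write $\Delta:=\Phi_N-\Phi$ for the error in the potential, and $\norm{\cdot}_p$ for the norm of $L^p_{\nu_N}(\Omega)$.
Thus $\norm{\Delta}_p$ is a function of $u$.

\subsection{Random misfit models}

The bounds of \citet{LST:2018} and \citet{Helin:2023} are built from a moment of $\Delta(u)$ and a moment of the random likelihood.
We keep these two quantities as functions of $u$, and also record the bias.

\begin{definition}
	\label{def:class}
	Let $1\le p<\infty$ and $1<q\le\infty$.
	Let $b,\varepsilon,M\colon\UU\to\R$ be measurable, with $0\le b\le\varepsilon$ and $M\ge1$.
	The class $\Class$ consists of the random potentials, on any probability space, such that for $\mu_0$-almost every $u$
	\begin{equation}
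		\label{eq:class}
		\bigl|\En[\Delta(u)]\bigr|\le b(u),\qquad
		\norm{\Delta(u)}_p\le\varepsilon(u),\qquad
		\norm{e^{-\Delta(u)}}_q\le e^{M(u)}.
	\end{equation}
\end{definition}

No integrability of $b$, $\varepsilon$ or $M$ is required, and the choice $b=\varepsilon$ makes the first condition redundant.
To the class $\Class$ we attach the function $V:=B+T$, where
\begin{equation}
	\label{eq:V}
	B:=(1\wedge\varepsilon)^{p\wedge2},\qquad
	T:=e^{M}\Bigl(1\wedge\frac{\varepsilon}{\ell}\Bigr)^{p/q'},\qquad
	\ell:=M+\frac1q\log_+\frac1\varepsilon ,
\end{equation}
and $B=T=0$ wherever $\varepsilon=0$.
The bulk term $B$ accounts for errors of moderate size.
The tail term $T$ accounts for events on which the surrogate greatly overestimates the likelihood.

\begin{theorem}[Worst-case error of the marginal posterior]
	\label{thm:marg}
	Let $\mathfrak{M}:=1\wedge\Em\bigl[(1\wedge b)^2+V\wedge V^2\bigr]$.
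	If $\mu_0$ is non-atomic, then
	\[
		c_p\,\mathfrak{M}\le\sup_{\Phi_N\in\Class}\dhh\bigl(\mu,\muM\bigr)^2\le C_p\,\mathfrak{M}.
	\]
	The upper bound holds for every prior.
\end{theorem}

The constants do not depend on $\mu_0$, $\Phi$, $Z$, $q$, $b$, $\varepsilon$ or $M$.
The lower bound holds for each such BIP, and not merely for an unfavourable one.
Hence no estimate that uses only the information \eqref{eq:class} can improve on the upper bound by more than a factor depending on $p$.
Some restriction on the prior is needed for this, since all errors vanish when $\mu_0$ is a point mass.

\begin{theorem}[Worst-case error of the sample posterior]
	\label{thm:samp}
	Let $\mathfrak{S}:=1\wedge\Em[V]$.
	If $\mu_0$ is non-atomic, then
	\[
		c_p\,\mathfrak{S}\le\sup_{\Phi_N\in\Class}\En\Bigl[\dhh\bigl(\mu,\muS\bigr)^2\Bigr]\le C_p\,\mathfrak{S}.
	\]
	The upper bound holds for every prior.
\end{theorem}

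The quantity $\mathfrak{S}$ does not involve $b$, so in the worst case the sample posterior gains nothing from unbiasedness.
For the marginal posterior, $V$ is replaced by $V^2$, but only on the set $\{V\le1\}$.

\begin{theorem}[Worst-case error of the averaged posterior]
	\label{thm:aver}
	If $\mu_0$ is non-atomic, then
	\[
		c_p\,\mathfrak{M}\le\sup_{\Phi_N\in\Class}\dhh\bigl(\mu,\muA\bigr)^2\le C_p\bigl(\mathfrak{M}+\Em[(1\wedge\varepsilon)^p]\bigr).
	\]
	The upper bound holds for every prior.
	If $p\ge4$, then its last term may be omitted.
\end{theorem}

The additional term comes from events on which $\ZS$ is much smaller than $Z$.
Corollary~\ref{cor:orders} below shows that it cannot be omitted for any $p<4$.

The three theorems rest on the next three statements.
The first reduces the upper bounds to the law of $\Delta(u)$ at each single point $u$.
It does not assume \eqref{eq:class}.

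\begin{proposition}
	\label{prop:reduce}
	For any random potential, put $W:=e^{-\Delta}$ and define functions on $\UU$ by
	\[
		v:=\En\bigl[(\sqrt W-1)^2\bigr],\qquad w:=\bigl|\En[W]-1\bigr|,\qquad \chi:=\nu_N(\Delta>1).
	\]
	Then
	\begin{compactenum}[(a)]
		\item $\En[\dhh(\mu,\muS)^2]\le\Em[v]$;
		\item $\dhh(\mu,\muM)^2\le\Em[(\En[W]^{1/2}-1)^2]\le\Em[h(w)]$;
		\item $\dhh(\mu,\muA)^2\le C\,\Em[h(w)+h(v)+\chi]$.
	\end{compactenum}
\end{proposition}

The second solves the resulting scalar moment problem up to constants.
As is usual for worst cases under moment constraints \citep[see e.g.][]{OUQ:2013}, laws with few atoms suffice.
For $t\ge0$ and $0\le\pi\le\frac12$, let $P(t,\pi)$ be the law of a variable that equals $t$ and $-t$ with probability $\pi$ each, and $0$ otherwise.

\begin{lemma}
	\label{lem:scalar}
	In the setting of Definition~\ref{def:class}, the following hold.
	\begin{compactenum}[(a)]
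		\item Wherever \eqref{eq:class} holds, $v\le C_pV$, $w\le(1\wedge b)+C_pV$ and $\chi\le(1\wedge\varepsilon)^p$.
		\item There are measurable $t_*\colon\UU\to[0,\infty)$ and $\pi_*\colon\UU\to[0,\frac12]$ with $\pi_*(e^{t_*/2}-1)^2\ge c_pV$, such that $\Delta(u)\sim P(t,\pi)$ satisfies \eqref{eq:class} whenever $t\le t_*(u)$ and $\pi\le\pi_*(u)$.
	\end{compactenum}
\end{lemma}

The third joins these laws into one random function.
If the rare large errors at different points occurred together, then their effect on $\muS$ would be limited by the bound $\dhh\le1$.
We spread them evenly over $\Omega$ by a random shift modulo one, a device familiar from numerical integration \citep{CP:1976}.

\begin{lemma}
	\label{lem:couple}
	Let $\mu$ be non-atomic, and let $t\colon\UU\to[0,\infty)$ and $\pi\colon\UU\to[0,\frac12]$ be simple functions.
	Give $\Omega=[0,1)$ Lebesgue measure.
	There is a measurable $\Delta\colon\Omega\times\UU\to\R$ with $|\Delta|\le t$ such that $\Delta(\cdot,u)\sim P(t(u),\pi(u))$ for every $u$, while the law of $\Delta(\omega,\cdot)$ under $\mu$ does not depend on $\omega$.
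\end{lemma}

We turn to consequences.
The earlier theorems correspond to the special cases $p=q'$ and $p=2q'$, after discarding the information on the bias and the factor $\ell$.

\begin{corollary}
	\label{cor:old}
	Let $1\le q\le\infty$ and $H:=\norm{e^{-\Phi}+e^{-\Phi_N}}_q$.
	With a constant $C_q$ that depends only on $q$,
	\[
		\dhh\bigl(\mu,\muM\bigr)^2\le\frac{C_q}{Z}\,\EE_{\mu_0}\biggl[\frac{H^2\norm{\Delta}_{q'}^2}{e^{-\Phi}+\En[e^{-\Phi_N}]}\biggr],
		\qquad
		\En\Bigl[\dhh\bigl(\mu,\muS\bigr)^2\Bigr]\le\frac{C_q}{Z}\,\EE_{\mu_0}\bigl[H\norm{\Delta}_{2q'}^2\bigr].
	\]
\end{corollary}

Up to the values of the constants, H\"older's inequality in $u$ now gives Theorem~3.1 of \citet{LST:2018} without its hypothesis (c), and their Theorem~3.2 without its hypothesis (b).
These are the two hypotheses that involve $\ZS$.
Dropping $\En[e^{-\Phi_N}]$ from the denominator gives in the same way the bound on the marginal posterior in \citet[Section 2.4]{Helin:2023}, without its hypothesis (ii).

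When the potentials are bounded below, no exponential integrability has to be assumed, and only the \emph{relative} error in the potential matters.
Adding a constant to both potentials, we may take the lower bound to be zero.

\begin{corollary}
	\label{cor:rel}
	If $\Phi\ge0$ and $\Phi_N\ge0$, then
	\begin{align*}
		\En\Bigl[\dhh\bigl(\mu,\muS\bigr)^2\Bigr]^{1/2}&\le\frac{C}{\sqrt Z}\,\Bigl\Vert\frac{\Delta}{1+\Phi}\Bigr\Vert_{L^2_{\nu_N\otimes\mu_0}},\\
		\dhh\bigl(\mu,\muM\bigr)+\dhh\bigl(\mu,\muA\bigr)&\le C\,\bigl\Vert\En[\Delta]\bigr\Vert_{L^2_\mu}+\frac{C}{\sqrt Z}\,\Bigl\Vert\frac{\Delta}{1+\Phi}\Bigr\Vert^2_{L^4_{\nu_N\otimes\mu_0}} .
	\end{align*}
\end{corollary}

The last norm is squared, so four moments suffice to double the order for an unbiased surrogate.
The next result describes what happens for every $p$.
By the \emph{order} of a function of $\varepsilon$ we mean the supremum of those $\alpha$ for which it is $O(\varepsilon^\alpha)$ as $\varepsilon\to0$.

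\begin{corollary}[Exact orders of convergence]
	\label{cor:orders}
	Let $\mu_0$ be non-atomic, let $\Phi\ge0$, and put
	\[
		\theta_*:=\sup\bigl\{\theta\in[0,1] : \EE_{\mu_0}[e^{\theta\Phi}]<\infty\bigr\}.
	\]
	Fix $1\le p<\infty$.
	For a number $\varepsilon>0$, consider the random potentials such that, for almost every $u$, $\Phi_N(u)\ge-1$ almost surely, $\En[\Delta(u)]=0$ and $\norm{\Delta(u)}_p\le\varepsilon$.
	The suprema of $\En[\dhh(\mu,\muS)^2]^{1/2}$, $\dhh(\mu,\muA)$ and $\dhh(\mu,\muM)$ over these potentials have the respective orders
	\[
		1\wedge\frac p2,\qquad 2\wedge\frac p2,\qquad 2\wedge\frac{(1+\theta_*)p}{2}.
	\]
\end{corollary}

For a bound on the variance, $p=2$, the three orders are $1$, $1$ and $1+\theta_*$.
Thus the second-order behaviour found by \citet{Frazier:2024} in total variation carries over to the Hellinger metric precisely when $\theta_*=1$.
For example, if $\mu_0=\mathcal{N}(0,1)$, $G(u)=u$ and the noise variance is $\gamma^2$, then the order for $\muM$ is $1+(1\wedge\gamma^2)$.

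\subsection{Random forward models in quadratic potentials}

Suppose that $\Phi$ is given by \eqref{eq:quad}, and that $\Phi_N$ is given by the same formula with a jointly measurable random map $G_N$ in place of $G$.
Put $\Err:=\Gamma^{-1/2}(G_N-G)$.
Here we apply Proposition~\ref{prop:reduce} directly, which needs fewer moments of $\Err$ than passing through $\Delta$.

\begin{theorem}[Bias and fluctuation bounds for random forward models]
	\label{thm:forward}
	For every prior, and whenever the norms on the right are finite,
	\begin{align}
		\label{eq:fwdS}
		\En\Bigl[\dhh\bigl(\mu,\muS\bigr)^2\Bigr]^{1/2}&\le(2eZ)^{-1/2}\,\norm{\Err}_{L^2_{\nu_N\otimes\mu_0}},\\
		\label{eq:fwdM}
		\dhh\bigl(\mu,\muM\bigr)&\le Z^{-1/2}\Bigl(\bigl\Vert\En[\Err]\bigr\Vert_{L^2_{\mu_0}}+\norm{\Err}^2_{L^4_{\nu_N\otimes\mu_0}}\Bigr).
	\end{align}
	Moreover, $\dhh(\mu,\muA)$ is at most $C$ times the right-hand side of \eqref{eq:fwdM}.
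\end{theorem}

The corresponding result of \citet[Section 3.2]{LST:2018} is of first order for both $\muS$ and $\muM$, and requires $e^{\Phi}$ or $e^{\Phi_N}$ to have a moment of order greater than one.
That requirement already fails in the Gaussian example above when $\gamma\le1$.

\section{Application: randomised misfits with unbounded projections}
\label{sec:misfit}

Let $\sigma^{(1)},\dots,\sigma^{(N)}$ be independent copies of a random vector $\sigma\in\R^J$ whose entries are independent, with mean zero and variance one.
The randomised misfit of \citet{Le:2017} replaces \eqref{eq:quad} by
\begin{equation}
	\label{eq:rma}
	\Phi_N(u)=\frac1{2N}\sum_{i=1}^N\langle\sigma^{(i)},r(u)\rangle^2 .
\end{equation}
For bounded entries and $\Phi\in L^2_{\mu_0}$, \citet[Section 4]{LST:2018} proved that $\muS$ converges at the rate $N^{-1/2}$.
Their constant contains a factor of order $J^{3/2}$ and negative powers of $Z$.
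They asked whether convergence holds for Gaussian entries.

Corollary~\ref{cor:rel} already gives a positive answer, with a constant of order $Z^{-1/2}$.
(For $\Phi\in L^2_{\mu_0}$, a constant polynomial in $1/Z$ can also be extracted from \citealp[Theorem 5]{Sprungk:2020}, by treating the event $\ZS<Z/2$ separately.)
However, an average of independent non-negative variables has a light lower tail \citep[see e.g.][]{Maurer:2003}, and Proposition~\ref{prop:reduce} turns this into logarithmic dependence on $Z$.
For $\Phi\ge0$, put
\[
	\Lambda:=1+\log(1/Z)\ge1 .
\]

\begin{theorem}
	\label{thm:mc}
	Let $\Phi_N$ be the average of $N$ independent copies of a jointly measurable random function $\phi\ge0$ with $\EE[\phi]=\Phi$ and $\EE[\phi^2]\le\kappa\Phi^2$ on $\UU$, where $\kappa\ge1$.
	Then, for every prior,
	\[
		\En\Bigl[\dhh\bigl(\mu,\muS\bigr)^2\Bigr]\le\frac{21\kappa\Lambda^2}{N},
		\qquad
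		\dhh\bigl(\mu,\muM\bigr)\le\frac{21\kappa\Lambda^2}{N}.
	\]
	For \eqref{eq:rma}, one may take $\kappa=3\vee\max_j\EE[\sigma_j^4]$ whenever this is finite.
	In particular, $\kappa=3$ for Gaussian entries.
\end{theorem}

The first estimate concerns a squared distance and the second does not.
Neither imposes any condition on $G$ beyond measurability.
For Gaussian projections both are optimal, jointly in $N$ and $\Lambda$.

\begin{proposition}
	\label{prop:mclower}
	Let $\sigma$ be standard Gaussian.
	For every $J\ge1$ and $\Lambda\ge2$ there is a BIP of the form \eqref{eq:quad} with $Z=e^{1-\Lambda}$ such that, for all $N$,
	\[
		\En\Bigl[\dhh\bigl(\mu,\muS\bigr)^2\Bigr]\ge c\Bigl(1\wedge\frac{\Lambda^2}{N}\Bigr),
		\qquad
		\dhh\bigl(\mu,\muM\bigr)\ge c\Bigl(1\wedge\frac{\Lambda^2}{N}\Bigr).
	\]
\end{proposition}

\begin{remark}
	The dimension $J$ does not appear in Theorem~\ref{thm:mc}, but $\Lambda\ge1+\inf\Phi$, and the smallest misfit is typically of order $J$ when the data far outnumber the parameters.
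	The theorem therefore does not say that $N\ll J$ projections recover the posterior in that situation.
\end{remark}

\section{Application: randomised integration of dynamical systems}
\label{sec:ode}

Consider the initial value problem $\dot z=f(z;u)$, $z(0)=z_0(u)$, in $\R^d$ on the time interval $[0,1]$, and denote its flow by $F^s$.
Given a one-step method $\Psi^\tau$ with step $\tau=1/N$, the randomised integrator of \citet{Conrad:2017} is
\[
	X_0=z_0(u),\qquad X_{k+1}=\Psi^\tau(X_k)+\xi_k .
\]
The maps $F^s$ and $\Psi^\tau$ depend on $u$, and all maps are assumed jointly measurable.
Let $G(u)$ consist of the values of $z$ at finitely many fixed times.
We consider those $N$ for which these times are grid points, and let $G_N(u)$ consist of the corresponding values $X_k$.
The potentials are quadratic, as in Theorem~\ref{thm:forward}.

\begin{theorem}
	\label{thm:ode}
	Suppose that there are $K,\alpha,\beta>0$, independent of $u$ and $N$, such that
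	\begin{compactenum}[(a)]
		\item $f(\cdot;u)$ is $C^2$, with first and second derivatives bounded by $K$;
		\item $\sup_x\norm{\Psi^\tau(x)-F^\tau(x)}\le K\tau^{\alpha+1}$;
		\item the $\xi_k$ are independent and centred, with $\norm{\xi_k}_4\le K\tau^{\beta+1/2}$.
	\end{compactenum}
	Then, for every prior,
	\[
		\En\Bigl[\dhh\bigl(\mu,\muS\bigr)^2\Bigr]^{1/2}\le\frac{K'}{\sqrt Z}\,\tau^{\alpha\wedge\beta},
		\qquad
		\dhh\bigl(\mu,\muM\bigr)+\dhh\bigl(\mu,\muA\bigr)\le\frac{K'}{\sqrt Z}\,\tau^{\alpha\wedge2\beta},
	\]
	where $K'$ depends only on $K$, $d$, $\Gamma$ and the number of observation times.
\end{theorem}

The exponents $\alpha\wedge\beta$ and $\alpha\wedge2\beta$ are the strong and weak orders of the integrator, as found by \citet{Conrad:2017}.
The point of the theorem is that $\muM$ and $\muA$ inherit the weak order in the Hellinger metric.
\citet[Section 5]{LST:2018} obtain the order $\alpha\wedge(\beta-\frac12)$ for compact $\UU$ and noise with moments of all orders; on the other hand, they allow Lipschitz flows and dependent, uncentred noise.

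The exponents $\beta$ and $2\beta$ cannot be increased.
Take $f=0$, $\Psi^\tau(x)=x$, $z_0(u)=u\sim\mathcal{N}(0,1)$, $\xi_k\sim\mathcal{N}(0,\tau^{2\beta+1})$ and one observation at time $1$.
Then $\muS$ is the Gaussian posterior for data shifted by a $\mathcal{N}(0,\tau^{2\beta})$ variable, and $\muM$ is the Gaussian posterior for the noise variance $\Gamma+\tau^{2\beta}$.

\section{Concluding remarks}

Under the moment conditions \eqref{eq:class}, a single explicit function $V$ governs the effect of a random potential on the posterior.
Up to constants and truncation at one, the worst squared Hellinger error is $\Em[V]$ for the sample posterior and $\Em[(1\wedge b)^2+V\wedge V^2]$ for the marginal posterior.
These are statements about a class of surrogates, and further structure can give better bounds, as Theorem~\ref{thm:mc} shows.

For the averaged posterior our upper and lower bounds match when $p\ge4$.
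When $p<4$ we have determined only its order of convergence, in the setting of Corollary~\ref{cor:orders}, and a two-sided formula in that range remains open.

\section*{Appendix: Proofs of Results}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We begin with some elementary inequalities.
The function $h(x)=x^2/(1\vee x)$ is continuous and increasing.
For $x,y\ge0$, $a\ge1$ and measurable $f\ge0$,
\begin{gather}
	\label{eq:h1}
	h(ax)\le a^2h(x),\qquad h(x+y)\le4h(x)+4h(y),\\
	\label{eq:h2}
	\tfrac16h(|x-1|)\le(\sqrt x-1)^2\le h(|x-1|),\\
	\label{eq:h3}
	\tfrac12h(x)\le\frac{x^2}{1+x}\le h(x),\qquad h(\Em[f])\le2\,\Em[h(f)].
\end{gather}
Here \eqref{eq:h2} follows from $1\vee|x-1|\le(\sqrt x+1)^2\le6(1\vee|x-1|)$, and the last inequality from the convexity of $x^2/(1+x)$.

Next let $g\ge0$ with $0<\Em[g]<\infty$, and put $\rd\mu_g:=g\,\rd\mu/\Em[g]$.
Then
\begin{equation}
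	\label{eq:proj}
	\dhh(\mu,\mu_g)^2\le\min_{a\in\R}\Em\bigl[(a\sqrt g-1)^2\bigr]=\frac{\mathbb{V}_\mu[\sqrt g]}{\Em[g]}\le2\,\dhh(\mu,\mu_g)^2 .
\end{equation}
Indeed, with $\rho:=\Em[\sqrt g]/\Em[g]^{1/2}\in[0,1]$, the left-hand side is $1-\rho$ and both middle terms equal $1-\rho^2$.
Finally,
\begin{equation}
	\label{eq:low}
	\mu(g=1)\ge\tfrac12\quad\Longrightarrow\quad\dhh(\mu,\mu_g)^2\ge\tfrac1{16}\bigl(1\wedge\Em[(\sqrt g-1)^2]\bigr).
\end{equation}
To see this, put $s:=\Em[(\sqrt g-1)^2]$.
The Cauchy--Schwarz inequality gives $\Em[\sqrt g-1]^2\le s/2$, so $\mathbb{V}_\mu[\sqrt g]\ge s/2$.
Since $\Em[g]\le2+2s\le4(1\vee s)$, \eqref{eq:low} follows from \eqref{eq:proj}.

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
	We have $\muS=\mu_W$ and $\muM=\mu_{\En[W]}$.
	Parts (a) and (b) follow from \eqref{eq:proj} with $a=1$, Tonelli's theorem and \eqref{eq:h2}.

	For (c), put $\bar v:=\Em[v]$.
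	If $\bar v>1/576$, then $\Em[h(v)]\ge c$ by \eqref{eq:h3}, and the claim follows from $\dhh\le1$.
	So assume $\bar v\le1/576$.
	Define random variables
	\[
		Y:=\Em[W],\qquad \tilde Y:=Y\vee\tfrac19,\qquad \zeta:=\tilde Y^{-1}-1\in(-1,8].
	\]
	Then $|\zeta|=|1-\tilde Y^{1/2}|(1+\tilde Y^{1/2})/\tilde Y\le12|1-Y^{1/2}|$.
	The triangle inequality in $L^2_\mu$ gives $(Y^{1/2}-1)^2\le\Em[(\sqrt W-1)^2]$.
	Hence $\En[\zeta^2]\le144\bar v\le\frac14$, and so $a:=\En[\tilde Y^{-1}]\ge\frac12$.

	The density of $\muA$ with respect to $\mu$ is $k:=\En[W/Y]$.
	Put $\tilde k:=\En[W/\tilde Y]\le k$.
	If $\mu(\Delta(\omega,\cdot)>1)\le\frac12$, then $Y(\omega)\ge1/(2e)>\frac19$.
	Therefore, by Tonelli's theorem and Markov's inequality,
	\begin{equation}
		\label{eq:collapse}
		\Em[k-\tilde k]=\En[1-Y/\tilde Y]\le\nu_N\bigl(Y<\tfrac19\bigr)\le2\,\Em[\chi].
	\end{equation}
	With $R:=\sqrt W-1$ we have $|W-1|\le2|R|+R^2$.
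	Since $\tilde k-a=\En[(W-1)(1+\zeta)]$ and $2|R\zeta|\le R^2+\zeta^2$,
	\begin{equation}
		\label{eq:ktilde}
		|\tilde k-a|\le w+\En\bigl[2|R\zeta|+8R^2\bigr]\le w+9v+144\bar v .
	\end{equation}
	By \eqref{eq:proj}, the inequality $(k^{1/2}-\tilde k^{1/2})^2\le k-\tilde k$, and \eqref{eq:h2},
	\[
		\dhh\bigl(\mu,\muA\bigr)^2\le\Em\bigl[(\sqrt{k/a}-1)^2\bigr]\le\frac2a\,\Em[k-\tilde k]+2\,\Em\bigl[h(|\tilde k-a|/a)\bigr].
	\]
	Inserting \eqref{eq:collapse} and \eqref{eq:ktilde} and using \eqref{eq:h1} bounds this by $C\,\Em[\chi+h(w)+h(v)]+Ch(\bar v)$.
	The last term is absorbed by \eqref{eq:h3}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
	Fix $u$ and put $X:=-\Delta(u)$.
	If $\varepsilon=0$, then (a) is trivial and we take $t_*=\pi_*=0$.
	Otherwise define
	\[
		\delta:=1\wedge\frac\varepsilon\ell,\qquad t_0:=M+\frac pq\log\frac1\delta .
	\]
	We have $\ell\ge1$ and $\log(1/\delta)\le\log\ell+\log_+(1/\varepsilon)$, so $t_0\le p\ell+p\log\ell$.
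	Also $\delta\le1\wedge\varepsilon$, so $\log(1/\delta)\ge\log_+(1/\varepsilon)$.
	Thus
	\begin{equation}
		\label{eq:t0}
		1\le\ell\le t_0\le2p\ell,\qquad\delta^pe^{t_0}=e^M\delta^{p/q'}=T .
	\end{equation}

	\emph{Part (a).}
	We first show that
	\begin{equation}
		\label{eq:tail}
		\En\bigl[e^X\one_{X>1}\bigr]\le(1+p^p)\,T .
	\end{equation}
	If $\delta=1$, then $\En[e^X]\le e^M=T$.
	If $\delta<1$, then $\varepsilon/t_0\le\varepsilon/\ell=\delta$, and the inequalities of H\"older and Markov give
	\[
		\En\bigl[e^X\one_{X>t_0}\bigr]\le e^M\nu_N(X>t_0)^{1/q'}\le e^M\delta^{p/q'}=T .
	\]
	The function $e^x/x^p$ is convex on $(0,\infty)$, with minimum $(e/p)^p\ge e/p^p$.
	On $[1,t_0]$ it is therefore at most $e\vee(e^{t_0}/t_0^p)\le p^pe^{t_0}/t_0^p$.
	Hence
	\[
		\En\bigl[e^X\one_{1<X\le t_0}\bigr]\le p^pe^{t_0}(\varepsilon/t_0)^p\le p^pT,
	\]
	which proves \eqref{eq:tail}.

	For real $x$ we have $(e^{x/2}-1)^2\le(1\wedge x^2)+e^x\one_{x>1}$.
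	Since $\En[1\wedge X^2]\le1\wedge\En[|X|^{p\wedge2}]\le B$, it follows that $v\le C_pV$.
	If $\varepsilon\le1$, then $b\le1$, and the inequality $0\le e^x-1-x\le|x|^{p\wedge2}+e^x\one_{x>1}$ gives $w\le b+B+C_pT$.
	If $\varepsilon>1$, then $B=1$, and $|e^x-1|\le2+e^x\one_{x>1}$ gives $w\le2B+C_pT$.
	The bound on $\chi$ is Markov's inequality.

	\emph{Part (b).}
	If $X\sim P(t,\pi)$, then $X$ is symmetric, $|X|\le t$, $\EE[|X|^p]=2\pi t^p$, and $\EE[e^{qX}]=1+2\pi(\cosh qt-1)$ for finite $q$.
	These expressions increase with $t$ and $\pi$, so it suffices to check \eqref{eq:class} at $(t_*,\pi_*)$.

	Where $B\ge T$, take $(t_*,\pi_*)=(1\wedge\varepsilon,\frac12)$ if $p\ge2$, and $(t_*,\pi_*)=(1,B/2)$ if $p<2$.
	In both cases $\norm{X}_p=1\wedge\varepsilon$ and $|X|\le1\le M$, and
	\[
		\pi_*(e^{t_*/2}-1)^2\ge\pi_*t_*^2/4=B/8\ge V/16 .
	\]

	Where $B<T$, take $t_*=t_0$ and $\pi_*=\frac12(\delta/(2p))^p$.
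	By \eqref{eq:t0}, $\norm{X}_p\le\delta\ell\le\varepsilon$.
	If $q=\infty$, then $|X|\le t_0=M$.
	If $q<\infty$, then $e^{qt_0}=e^{qM}\delta^{-p}$, so
	\[
		\EE[e^{qX}]\le1+\pi_*e^{qt_0}\le1+\tfrac14e^{qM}\le e^{qM}.
	\]
	Finally, \eqref{eq:t0} gives $\pi_*(e^{t_0/2}-1)^2\ge(1-e^{-1/2})^2\pi_*e^{t_0}\ge c_pT\ge c_pV/2$.
	All these choices are measurable in $u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
	Partition $\UU$ into finitely many measurable cells on which $t$ and $\pi$ are constant.
	Every non-atomic probability space carries a uniformly distributed random variable.
	Hence there is a measurable $\vartheta\colon\UU\to[0,1)$ that is uniform under $\mu$ conditioned on any cell of positive measure.
	Let $U(\omega,u)$ be the fractional part of $\omega+\vartheta(u)$, and put
	\[
		\Delta:=t\,\bigl(\one_{U\ge1-\pi}-\one_{U<\pi}\bigr).
	\]
	For fixed $u$, $U(\cdot,u)$ is uniform, so $\Delta(\cdot,u)$ has the required law.
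	For fixed $\omega$, $U(\omega,\cdot)$ is uniform on each cell of positive measure.
	The law of $\Delta(\omega,\cdot)$ under $\mu$ is therefore $\int P(t(u),\pi(u))\,\rd\mu(u)$, whatever $\omega$ is.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:marg}, \ref{thm:samp} and \ref{thm:aver}]
	\emph{Upper bounds.}
	Insert Lemma~\ref{lem:scalar}(a) into Proposition~\ref{prop:reduce}, and use \eqref{eq:h1} and $\dhh\le1$.
	If $p\ge4$, then $(1\wedge\varepsilon)^p\le B^2=h(B)\le h(V)$, so $\Em[(1\wedge\varepsilon)^p]\le\mathfrak{M}$.

	\emph{Lower bounds.}
	Since $\mu$ is non-atomic, $\UU$ splits into two sets of measure $\frac12$.
	Let $D$ be either of them.
	Choose non-negative simple functions $t_j\uparrow t_*\one_D$ and $\pi_j\uparrow\pi_*\one_D$, and put $V_j:=\pi_j(e^{t_j/2}-1)^2$.
	By Lemma~\ref{lem:scalar}(b), $V_j$ increases to a limit that is at least $c_pV\one_D$.

	Let $\Delta$ be given by Lemma~\ref{lem:couple} for the pair $(t_j,\pi_j)$.
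	It is bounded, so $\Phi+\Delta$ is a random potential, and this potential belongs to $\Class$ by Lemma~\ref{lem:scalar}(b).
	It satisfies $W=1$ outside $D$, and
	\[
		v\ge V_j,\qquad w=\pi_j\bigl(e^{t_j/2}-e^{-t_j/2}\bigr)^2\ge V_j .
	\]
	The law of $W(\omega,\cdot)$ under $\mu$ does not depend on $\omega$.
	Consequently $\Em[(\sqrt W-1)^2]=\Em[v]$ for every $\omega$.
	For the same reason $\ZS$ is constant, so $\muA=\muM$.
	By \eqref{eq:low} and \eqref{eq:h2},
	\[
		\dhh\bigl(\mu,\muS\bigr)^2\ge\tfrac1{16}\bigl(1\wedge\Em[V_j]\bigr)\ \text{ for all }\omega,
		\qquad
		\dhh\bigl(\mu,\muA\bigr)^2=\dhh\bigl(\mu,\muM\bigr)^2\ge\tfrac1{96}\bigl(1\wedge\Em[h(V_j)]\bigr).
	\]
	Let $j\to\infty$, using monotone convergence and \eqref{eq:h1}.
	One of the two choices of $D$ carries at least half of the integral of $V$, and this proves Theorem~\ref{thm:samp}.
	One of them carries at least half of the integral of $h(V)$, so the suprema in Theorems~\ref{thm:marg} and \ref{thm:aver} are at least $c_p(1\wedge\Em[h(V)])$.

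	It remains to account for the bias.
	The deterministic error $\Delta=-(1\wedge b)\one_D$ satisfies \eqref{eq:class}, because $b\le\varepsilon$ and $M\ge1$.
	For this error the three approximate posteriors coincide, and $(\sqrt W-1)^2\ge\Delta^2/4$.
	By \eqref{eq:low}, with the better choice of $D$, both suprema are at least $c\,\Em[(1\wedge b)^2]$.
	Averaging the two lower bounds gives $c_p\mathfrak{M}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:old}]
	For each inequality we may assume that the right-hand side is finite.
	Then $H$ and the norm of $\Delta$ concerned are finite outside a null set, which we discard.
	Let $q>1$ and define $M\ge1$ by $e^M=e^{1+\Phi}H$.

	For the sample posterior take $p=2q'$ and $b=\varepsilon=\norm{\Delta}_p$.
	Then $V\le2e^M\varepsilon^2$, and Theorem~\ref{thm:samp} gives the claim.

	For the marginal posterior take $p=q'$ and $b=\varepsilon=\norm{\Delta}_p$, and put $x:=e^M\varepsilon$.
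	Then $V\le2x$, and $(1\wedge b)^2+h(V)\le5h(x)\le10x^2/(1+x)$.
	Moreover $|W-1|\le(1+W)|\Delta|$, so $w\le x$ by H\"older's inequality.
	Hence $e^{-\Phi}+\En[e^{-\Phi_N}]\le2e^{-\Phi}(1+x)$, and
	\[
		e^{-\Phi}\frac{x^2}{1+x}=\frac{e^2H^2\varepsilon^2}{e^{-\Phi}(1+x)}\le\frac{2e^2H^2\varepsilon^2}{e^{-\Phi}+\En[e^{-\Phi_N}]} .
	\]
	Now apply Theorem~\ref{thm:marg}.

	At the endpoint $q=1$, use Proposition~\ref{prop:reduce} in place of the two theorems.
	With $\varepsilon=\norm{\Delta}_\infty$ we still have $w\le x$, and $(\sqrt W-1)^2\le(1+W)\Delta^2$ gives $v\le e^M\varepsilon^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rel}]
	Assume that the relevant norm is finite.
	Take $q=\infty$, $M=1+\Phi$, $\varepsilon=\norm{\Delta}_p$ and $b=|\En[\Delta]|$.
	Then $\ell=M$ and $e^{-\Phi}T\le e(\varepsilon/M)^p$.
	Also $e^{-\Phi}\varepsilon^p\le C_p(\varepsilon/M)^p$.
	For $p=2$ this gives $e^{-\Phi}V\le C(\varepsilon/M)^2$.
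	For $p=4$ it gives $e^{-\Phi}h(V)\le4e^{-\Phi}(\varepsilon^4+T)\le C(\varepsilon/M)^4$.
	Integrate against $Z^{-1}\mu_0$ and apply Theorems~\ref{thm:marg}--\ref{thm:aver}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orders}]
	The class in question is $\Class$ with $q=\infty$, $M=1+\Phi$ and $b=0$.
	For $\varepsilon\le1$ we have $B=\varepsilon^{p\wedge2}$ and $T=\varepsilon^pe^{1+\Phi}(1+\Phi)^{-p}$.
	Since $\Em[T]\le e\varepsilon^p/Z$, Theorem~\ref{thm:samp} gives the order for $\muS$.

	By Theorem~\ref{thm:marg} and \eqref{eq:h1}, the worst squared error of $\muM$ is comparable, for small $\varepsilon$, to $\varepsilon^{2(p\wedge2)}+\Em[h(T)]$.
	For $0\le\theta\le1$ we have $h(T)\le T^{1+\theta}$, so
	\begin{equation}
		\label{eq:theta}
		\Em[h(T)]\le e^2Z^{-1}\varepsilon^{(1+\theta)p}\,\EE_{\mu_0}[e^{\theta\Phi}].
	\end{equation}
	The order thus lies between $2\wedge\frac12(1+\theta_*)p$ and $2\wedge p$, which settles the case $\theta_*=1$.
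	Otherwise let $\theta_*<\theta\le1$.
	The sets $A_k:=\{k\le\Phi<k+1\}$ satisfy $\mu_0(A_k)\ge e^{-\theta k}$ for infinitely many integers $k$, since otherwise $e^{\theta'\Phi}$ would be integrable for every $\theta'<\theta$.
	For such $k$ take $\varepsilon=e^{-k/p}$.
	Then $T\ge(k+2)^{-p}$ on $A_k$, and $\mu(A_k)\ge e^{-1-(1+\theta)k}$ because $Z\le1$.
	Hence $\Em[h(T)]\ge e^{-1}(k+2)^{-2p}\varepsilon^{(1+\theta)p}$, and the order is at most $\frac12(1+\theta)p$.
	Let $\theta\downarrow\theta_*$.

	For $\muA$, Theorem~\ref{thm:aver} and \eqref{eq:theta} with $\theta=0$ show that the order lies between $2\wedge\frac p2$ and $2$.
	To see that it is at most $\frac p2$, let $\pi>0$ be small, put $t:=\log(8/\pi)$, and choose a set $A$ with $\mu(A)=\pi/8$.
	Let $\Delta:=\xi\one_{\UU\setminus A}$, where $\xi=t$ with probability $\pi$ and $\xi=-\pi t/(1-\pi)$ otherwise.
	Then $\xi$ is centred and, for small $\pi$, $\xi\ge-1$ and $\En[|\xi|^p]\le2\pi t^p$.
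	So $\Phi+\Delta$ lies in the class with $\varepsilon^p=2\pi\log^p(8/\pi)$.
	On the event $\xi=t$ we have $\muS(A)\ge\frac12$, whence $\muA(A)\ge\pi/2$.
	By the triangle inequality in $L^2_\mu(A)$,
	\[
		2\,\dhh\bigl(\mu,\muA\bigr)^2\ge\bigl(\muA(A)^{1/2}-\mu(A)^{1/2}\bigr)^2\ge\pi/8 .
	\]
	Letting $\pi\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
	Let $\psi(x):=\exp(-\norm{x}^2/4)$ on $\R^J$, so that $e^{-\Phi/2}=\psi(r)$ and $e^{-\Phi_N/2}=\psi(r+\Err)$.
	The gradient $-x\psi(x)/2$ has norm at most $(2e)^{-1/2}$.
	Thus $e^{-\Phi}v\le\En[\norm{\Err}^2]/(2e)$, and \eqref{eq:fwdS} follows from Proposition~\ref{prop:reduce}(a).

	The Hessian $\psi(x)(xx^{\mathsf T}/4-I/2)$ has operator norm at most $\frac12$.
	Hence
	\begin{equation}
		\label{eq:taylor}
		\psi(r+\Err)=\psi(r)(1-\lambda)+\rho,\qquad\lambda:=\tfrac12\langle r,\Err\rangle,\qquad|\rho|\le\tfrac14\norm{\Err}^2 .
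	\end{equation}
	Put $m:=\En[\norm{\Err}^4]^{1/4}$.
	By the triangle inequality in $L^2_{\nu_N}$, and since $|s-1|\le|s^2-1|$ for $s\ge0$,
	\begin{align*}
		\bigl|\En[e^{-\Phi_N}]^{1/2}-e^{-\Phi/2}\bigr|
		&\le\psi(r)\,\bigl|\En[(1-\lambda)^2]-1\bigr|+\tfrac14m^2\\
		&\le\psi(r)\norm{r}\,\norm{\En[\Err]}+\tfrac14\psi(r)\norm{r}^2m^2+\tfrac14m^2
		\le\norm{\En[\Err]}+m^2 .
	\end{align*}
	The last step uses $\psi(r)\norm{r}\le\sqrt{2/e}$ and $\psi(r)\norm{r}^2\le4/e$.
	Taking norms in $L^2_{\mu_0}$ shows that $\Em[(\En[W]^{1/2}-1)^2]^{1/2}$ is at most the right-hand side of \eqref{eq:fwdM}.
	Proposition~\ref{prop:reduce}(b) now gives \eqref{eq:fwdM}.

	For $\muA$ we bound the three terms in Proposition~\ref{prop:reduce}(c).
	The term $\Em[h(w)]$ is controlled by the preceding estimate and \eqref{eq:h2}.
	By \eqref{eq:taylor}, $\sqrt W-1=-\lambda+\rho/\psi(r)$, so $v\le\Phi m^2+e^\Phi m^4/8$.
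	Hence $e^{-\Phi}h(v)\le4e^{-\Phi}\Phi^2m^4+m^4/2\le Cm^4$.
	Finally, $\Delta=\langle r,\Err\rangle+\norm{\Err}^2/2>1$ forces $(1+\norm{r})\norm{\Err}>1$.
	Markov's inequality gives $e^{-\Phi}\chi\le e^{-\Phi}(1+\norm{r})^4m^4\le Cm^4$.
	It remains to integrate against $Z^{-1}\mu_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mc}]
	Put $n:=N/\kappa$.
	Since $\dhh\le1$, we may assume $n\ge16\Lambda^2$.
	Let $g(x):=n(1-e^{-x/n})$.
	For $x\ge0$,
	\[
		0\le x-g(x)\le\frac{x^2}{2n},\qquad g(x)\ge\frac{x\wedge n}2 .
	\]
	The function $\psi(x):=\int_0^{1/N}e^{-sx}\,\rd s$ is convex and decreasing.
	Where $\Phi>0$, Jensen's inequality for the probability measure with density $\phi/\Phi$ gives
	\[
		1-\EE[e^{-\phi/N}]=\EE[\phi\,\psi(\phi)]\ge\Phi\,\psi\bigl(\EE[\phi^2]/\Phi\bigr)\ge\Phi\,\psi(\kappa\Phi)=g(\Phi)/N .
	\]
	Where $\Phi=0$, both ends vanish.
	By independence, $\En[e^{-\Phi_N}]\le e^{-g(\Phi)}$.
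	That is, $\En[W]\le e^{D}$ with $D:=\Phi-g(\Phi)$.
	Since $\Delta$ is centred, Jensen's inequality also gives $\En[W]\ge1$ and $\En[\sqrt W]\ge1$, and the latter implies $v\le\En[W]-1$.
	For $k=1,2$ we have $(e^{D/k}-1)^k\le e^D(1\wedge D)^k$.
	Proposition~\ref{prop:reduce} therefore yields
	\[
		\En\Bigl[\dhh\bigl(\mu,\muS\bigr)^2\Bigr]\le I_1,\qquad\dhh\bigl(\mu,\muM\bigr)^2\le I_2,\qquad I_k:=\Em\bigl[e^D(1\wedge D)^k\bigr].
	\]

	On $\{\Phi\le4\Lambda\}$ we have $D\le8\Lambda^2/n\le\frac12$, so this set contributes at most $e^{1/2}(8\Lambda^2/n)^k$ to $I_k$.
	On its complement put $x:=\Phi\wedge n\ge4\Lambda$.
	There $1\wedge D\le x^2/(2n)$, because $n\ge2$, and $Z^{-1}\le e^\Lambda\le e^{x/4}$.
	The integrand with respect to $\mu_0$ is thus
	\[
		Z^{-1}e^{-g(\Phi)}(1\wedge D)^k\le e^{-x/4}\frac{x^{2k}}{(2n)^k}\le\frac{(8k/e)^{2k}}{(2n)^k}.
	\]
	Adding the two contributions gives $I_1\le18\Lambda^2/n$ and $I_2\le406\Lambda^4/n^2$, which imply the stated bounds.

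	For \eqref{eq:rma}, take $\phi=\frac12\langle\sigma,r\rangle^2$.
	Then $\EE[\phi]=\Phi$, and
	\[
		\EE[\langle\sigma,r\rangle^4]=3\norm{r}^4+\sum_j\bigl(\EE[\sigma_j^4]-3\bigr)r_j^4\le\bigl(3\vee\max_j\EE[\sigma_j^4]\bigr)\norm{r}^4 . \qedhere
	\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mclower}]
	Let $m:=\log(2e^{\Lambda-1}-1)$, so that $m\ge\Lambda-1\ge\Lambda/2\ge1$.
	Take $\UU=\{0,1\}$ with $\mu_0(\{0\})=1/(1+e^m)$, and choose $G$ so that $\Phi(0)=0$ and $\Phi(1)=m$.
	Then $Z=2/(1+e^m)=e^{1-\Lambda}$ and $\mu$ is uniform.
	If $g(0)=1$ and $g(1)=e^x$, then \eqref{eq:proj} gives
	\begin{equation}
		\label{eq:two}
		\dhh(\mu,\mu_g)^2\ge\frac{(e^{x/2}-1)^2}{4(1+e^x)}\ge\frac{(1-e^{-|x|/2})^2}{8}\ge c\,(1\wedge x^2).
	\end{equation}
	Here $\Phi_N(0)=0$ and $\Phi_N(1)=mQ/N$, where $Q$ is chi-squared with $N$ degrees of freedom.

	For $\muS$ we have $x=m(1-Q/N)$.
	Its moments are $\En[x^2]=2m^2/N$ and $\En[x^4]=12m^4(N+4)/N^3\le15\,\En[x^2]^2$.
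	By the Paley--Zygmund inequality, $x^2\ge m^2/N$ with probability at least $1/60$, and \eqref{eq:two} gives the first claim.

	For $\muM$ we use $\En[e^{-mQ/N}]=(1+2m/N)^{-N/2}$ and $z-\log(1+z)\ge z^2/(2+2z)$ for $z\ge0$.
	These give
	\[
		x=m-\frac N2\log\Bigl(1+\frac{2m}N\Bigr)\ge\frac{m^2}{N+2m}\ge\frac13\Bigl(1\wedge\frac{m^2}N\Bigr),
	\]
	and \eqref{eq:two} gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ode}]
	In this proof $C$ may depend on $K$ and $d$.
	By (a), the variational equations and Gr\"onwall's inequality, the first and second derivatives of $F^s$ are bounded by $C$ for $0\le s\le1$.
	Fix $u$ and $n\le N$, and put $H_k:=F^{(n-k-1)\tau}$.
	The flow property gives the telescoping sum
	\[
		X_n-z(n\tau)=\sum_{k=0}^{n-1}\bigl[H_k(X_{k+1})-H_k(F^\tau(X_k))\bigr].
	\]
	By (b), the $k$th term differs by at most $C\tau^{\alpha+1}$ from
	\[
		\eta_k:=H_k(\Psi^\tau(X_k)+\xi_k)-H_k(\Psi^\tau(X_k)),
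	\]
	and $\norm{\eta_k}\le C\norm{\xi_k}$.
	Let $\bar\eta_k$ be the conditional mean of $\eta_k$ given $\xi_0,\dots,\xi_{k-1}$.
	Expand $\eta_k$ to first order in $\xi_k$.
	By (c) the linear term has conditional mean zero, so $\norm{\bar\eta_k}\le C\,\En[\norm{\xi_k}^2]\le C\tau^{2\beta+1}$.

	Thus $X_n-z(n\tau)$ is the sum of the centred martingale $S_n:=\sum_{k<n}(\eta_k-\bar\eta_k)$ and a remainder of norm at most $C\tau^{\alpha\wedge2\beta}$.
	For real martingale differences $d_k$, the inequality of \citet{Burkholder:1973} states that $\norm{\sum d_k}_4\le C\norm{(\sum d_k^2)^{1/2}}_4$, and the right-hand side is at most $C(\sum\norm{d_k}_4^2)^{1/2}$.
	Applied to each coordinate, it gives $\norm{S_n}_4\le C\sqrt n\,\tau^{\beta+1/2}\le C\tau^\beta$.
	Hence, uniformly in $u$ and $n$,
	\[
		\bigl\Vert\En[X_n]-z(n\tau)\bigr\Vert\le C\tau^{\alpha\wedge2\beta},\qquad\norm{X_n-z(n\tau)}_4\le C\tau^{\alpha\wedge\beta}.
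	\]
	Since $2(\alpha\wedge\beta)\ge\alpha\wedge2\beta$, the conclusion follows from Theorem~\ref{thm:forward}.
\end{proof}

\end{document}
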